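# A PARAMETER-FREE ACCELERATED LINEAR RATE FOR THE GENERALIZED PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex functions satisfying an error bound, the Polyak–Łojasiewicz inequality, quadratic growth or the restricted secant inequality, the generalized proximal point algorithm (GPPA) with bounded parameters needs on the order of $\kappa\log(1/\varepsilon)$ iterations in the worst case, where $\kappa$ is a condition number. We construct an explicit, unbounded relaxation sequence, a damped silver schedule, which depends on neither the objective, the regularity constants nor the stopping time. For proximal parameters bounded away from zero, it replaces $\kappa$ by $\kappa^{q}\log\kappa\,(\log\log\kappa)^2$, where $q=\log_{1+\sqrt2}2\approx0.786$. For a constant proximal parameter we prove two further results. A matching lower bound determines exactly which overheads over $\kappa^q$ are achievable within our family of damped schedules. For semialgebraic objectives, the logarithmic factors disappear from the asymptotic rate.

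**Keywords.** Generalized proximal point algorithm, Error bound, Quadratic growth, Silver stepsizes, Parameter-free acceleration.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

for a proper closed convex function $f$ with nonempty solution set $S$ and optimal value $f^*$. The proximal point algorithm (PPA) of Martinet [13] and Rockafellar [15] solves (1.1) by iterating the mapping

$$\operatorname{prox}_{\lambda,f}(x):=\arg\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad\lambda>0 .$$

Its relaxed form [6], the generalized proximal point algorithm (GPPA), is

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_k\operatorname{prox}_{\lambda_k,f}(x_k). \tag{1.2}$$

Liao et al. [10] proved linear convergence of the PPA under an error bound, the Polyak–Łojasiewicz inequality or quadratic growth. Xian and Guo [19, Theorem 3.3] extended this to (1.2) with $\gamma_k\in(0,1]$. Under quadratic growth with constant $\mu_q$, their contraction factor for $\operatorname{dist}(x_k,S)$ is

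$$1-\gamma_k\big(1-(1+2\lambda_k\mu_q)^{-1/2}\big).$$

Sharp factors for parameters in $(0,2)$ are known in related settings [4, 8, 17]. For a constant proximal parameter $\lambda$, however, bounded relaxation parameters cannot give a factor better than $1-O(1/\kappa)$, where $\kappa=1/(\lambda\mu_q)$. The function $f(x)=\mu_qx^2$ already shows this.

Occasional long steps overcome this barrier. Altschuler and Parrilo [1, 2] introduced the silver stepsizes for gradient descent. On smooth strongly convex functions they obtained the complexity $O(\kappa^q\log(1/\varepsilon))$, where

$$\rho:=1+\sqrt2,\qquad q:=\log_\rho2\approx0.786 .$$

Wang et al. [18] carried the sublinear silver rate over to the GPPA. Recent lower bounds for gradient descent show that predetermined steps cannot improve the exponent $q$ [9, 11]. The accelerated linear rates of [1, 23] use schedules built from $\kappa$, and so does a periodic restart of the schedule in [18]. The theorem of [19] needs no such knowledge, which matters because regularity constants are rarely available. Restart schemes usually handle an unknown constant by searching a grid of periods, at a logarithmic cost [16].

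Our aim is to improve the order of the rate in [19], under the same conditions on $f$, with one predetermined relaxation sequence that uses no information about $f$. The sequence is obtained by shortening the silver steps slightly, and it involves no momentum, restart or test. We prove the following.

1. If $\inf_k\lambda_k>0$, the distance to $S$ obeys, at every iteration, a linear bound with exponent of order $\kappa^{-q}/(\log\kappa\,(\log\log\kappa)^2)$ (Theorem 3.4 and Corollary 3.5).
2. If $\lambda_k$ is constant, this analysis is sharp over all dimensions, and a summability test describes the overheads achievable by our damped schedules (Theorem 3.7 and Corollary 3.8). The lower bound concerns only this family.
3. If $\lambda_k$ is constant and the proximal mapping is directionally differentiable at the limit point, the same sequence has an asymptotic exponent of order at least $\kappa^{-q}$ (Theorem 3.9). This covers all semialgebraic convex $f$ that satisfy one of the conditions.

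The gain lies in the order as $\kappa\to\infty$, and numerical constants are not optimized. Section 2 collects the tools, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

We write $d(x):=\operatorname{dist}(x,S)$ and $d_0:=d(x_0)$, and $\Pi_S$ is the projection onto $S$. For an integer $k\ge1$, $\operatorname{val}(k)$ is the largest $j$ such that $2^j$ divides $k$. Along (1.2) we set

$$p_k:=\operatorname{prox}_{\lambda_k,f}(x_k),\qquad g_k:=(x_k-p_k)/\lambda_k\in\partial f(p_k),$$

so that $x_{k+1}=p_k-(\gamma_k-1)\lambda_kg_k$.

**Definition 2.1.** Let $\nu\in(0,+\infty]$. Each of the following conditions requires its inequality, with a positive constant, for all $x$ with $f(x)\le f^*+\nu$ and, where $g$ appears, all $g\in\partial f(x)$.

- (RSI) Restricted secant inequality: $\mu_r\,d(x)^2\le\langle g,x-\Pi_S(x)\rangle$.
- (EB) Error bound: $d(x)\le\mu_e\|g\|$.
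- (PL) Polyak–Łojasiewicz inequality: $\mu_p(f(x)-f^*)\le\|g\|^2$.
- (QG) Quadratic growth: $\mu_q\,d(x)^2\le f(x)-f^*$.

**Lemma 2.2** ([21, Theorem 1]; see also [3, 10]). *If a proper closed convex $f$ satisfies* (RSI), (EB), (PL) *or* (QG), *then it satisfies* (RSI) *on the same sublevel set, with constant $\mu=\mu_r$, $1/(4\mu_e)$, $\mu_p/4$ or $\mu_q$, respectively.*From now on $\mu$ denotes this constant. The next lemma, an asymptotic form of Euler's identity for homogeneous functions, is used only in Theorem 3.9.

**Lemma 2.3.** *Suppose that $\operatorname{prox}_{\lambda,f}$ is directionally differentiable at $\bar x\in S$. For $x\in\mathbb R^n$ let $p=\operatorname{prox}_{\lambda,f}(x)$ and $g=(x-p)/\lambda$. Then*

$$\langle g,p-z\rangle\ge2\big(f(p)-f^*\big)-o(r^2)\quad\text{as } r\downarrow0,$$

*uniformly over $x\in\mathbb R^n$ and $z\in S$ within distance $r$ of $\bar x$.*

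*Proof.* The Moreau envelope $F(x)=f(p)+\frac\lambda2\|g\|^2$ is convex and has the Lipschitz gradient $\nabla F(x)=g$ [14]. A Lipschitz mapping on $\mathbb R^n$ that is directionally differentiable at a point is so uniformly over directions. Hence $\nabla F(\bar x+w)=H(w)+o(\|w\|)$ with $H$ positively homogeneous. For $w=x-\bar x$, integration along $[\bar x,x]$ gives

$$F(x)-f^*=\tfrac12\langle H(w),w\rangle+o(r^2)=\tfrac12\langle g,w\rangle+o(r^2).$$

Since $w=p-\bar x+\lambda g$, this reads $\langle g,p-\bar x\rangle=2(f(p)-f^*)+o(r^2)$.

For $z\in S$ and $t>0$, monotonicity gives $\langle\nabla F(\bar x+tw),\bar x+tw-z\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$ yields $\langle H(w),\bar x-z\rangle\ge0$. Thus $\langle g,\bar x-z\rangle\ge-o(r^2)$, and we add the two relations. □

## 3. Accelerated Linear Convergence Rate of the Generalized Proximal Point Algorithm

We assume throughout that $\lambda_k\ge\lambda>0$. A *damping* is a sequence $\tau_j=e^{-\eta_j}\in[0.9,1]$, $j\ge0$.

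A *block of level $m$* is a set of indices $I=\{l2^m,\dots,(l+1)2^m-1\}$ with $l\ge0$. If $m\ge1$, its left and right halves are denoted by $I^-$ and $I^+$. We write $x_I$ for $x_k$ at the first index of $I$, and $p_I,g_I$ for $p_k,g_k$ at the last index of $I$.

Put $\Lambda_{\{k\}}=\lambda_k$. For a block $I$ of level $j+1$, define $y_I>0$ and $\Lambda_I$ by

$$\Lambda_I=\Lambda_{I^-}+\Lambda_{I^+}+y_I,\qquad y_I\Lambda_I=\tau_j\Lambda_{I^-}\Lambda_{I^+}. \tag{3.1}$$

Each $k\ge0$ is the last index of $I^-$ for exactly one block $I$, whose level is $\operatorname{val}(k+1)+1$. We choose

$$\gamma_k=1+y_I/\lambda_k,\qquad\text{so that}\qquad x_{I^+}=p_{I^-}-y_Ig_{I^-}. \tag{3.2}$$

These parameters depend only on the damping and on the prescribed sequence $\{\lambda_k\}$. If $\lambda_k\equiv\lambda$, then $\Lambda_I=\Lambda_j$ at level $j$ and $y_I=y_j$ at level $j+1$, where

$$\Lambda_j:=\lambda\prod_{i<j}\big(1+\sqrt{1+\tau_i}\big),\qquad y_j:=\big(\sqrt{1+\tau_j}-1\big)\Lambda_j .$$

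In that case $\gamma_k=1+y_{\operatorname{val}(k+1)}/\lambda$, and $\tau_j\equiv1$ gives the silver schedule. Elementary estimates show that $y_j$ increases to infinity and that

$$0.378\le\frac{y_j}{\Lambda_j}\le\frac1\rho,\qquad 0.9\le\frac{y_{j+1}}{\Lambda_j}\le1,\qquad \rho\,\tau_j^{1/4}\le\frac{\Lambda_{j+1}}{\Lambda_j}\le\rho\Big(1-\frac{1-\tau_j}7\Big). \tag{3.3}$$

With $A=\Lambda_{I^-}$ and $B=\Lambda_{I^+}$, (3.1) says that $y_I/A+y_I/B+y_I^2/(AB)=\tau_j$. So $y_I<\min\{A,B\}$, and $y_I$ increases with $A$ and $B$. By induction, for general $\{\lambda_k\}$ we have $\Lambda_I\ge\Lambda_{j+1}$ and $y_I\ge y_j$ at level $j+1$.

For $z\in\operatorname{dom}f$, let

$$\delta_I(z):=f(z)-f(p_I)-\langle g_I,z-p_I\rangle\ge0,$$

$$\Delta_I(z):=\|x_I-z\|^2-\|p_I-z\|^2-\Lambda_I^2\|g_I\|^2-2\Lambda_I\big(f(p_I)-f(z)\big).$$

The first lemma says that a block satisfies the basic inequality of a single proximal step with parameter $\Lambda_I$. It is a damped, proximal version of the joining rule of Grimmer et al. [7] and Zhang and Jiang [22].

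**Lemma 3.1.** *Let $\{x_k\}$ be generated by* (1.2) *and* (3.2). *Then $\Delta_I(z)\ge0$ for every block $I$ and every $z\in\operatorname{dom}f$. If $I$ has positive level, then*

$$\Delta_I(z)\ge\Delta_{I^-}(z)+2y_I\delta_{I^-}(z). \tag{3.4}$$

*Proof.* We use induction on the level. At level zero, $\Delta_I=2\Lambda_I\delta_I\ge0$.

At a positive level, abbreviate $(A,B,T,y)=(\Lambda_{I^-},\Lambda_{I^+},\Lambda_I,y_I)$, $(p,g)=(p_{I^-},g_{I^-})$ and $(p',g')=(p_I,g_I)$. Put $w=p-p'$ and $e=f(p)-f(p')$. Substituting $x_{I^+}=p-yg$ and expanding, we obtain

$$\Delta_I(z)=\Delta_{I^-}(z)+\Delta_{I^+}(z)+2y\,\delta_{I^-}(z)+(A+y)R,$$

where $R=(A-y)\|g\|^2-(T+B)\|g'\|^2+2e$. It suffices to show that $R\ge0$.

The inequalities $\Delta_{I^+}(p)\ge0$ and $\Delta_{I^+}(p')\ge0$ read

$$B^2\|g'\|^2-y^2\|g\|^2\le2Be-\|w\|^2, \tag{3.5}$$

$$B^2\|g'\|^2-y^2\|g\|^2\le\|w\|^2-2y\langle g,w\rangle. \tag{3.6}$$

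Moreover, $e\le\langle g,w\rangle$ by convexity. Adding (3.5) and (3.6) therefore gives

$$B^2\|g'\|^2-y^2\|g\|^2\le(B-y)e. \tag{3.7}$$

Adding them instead with the weights $B$ and $y$ gives

$$(B+y)\big(B^2\|g'\|^2-y^2\|g\|^2\big)\le(B-y)\big(2(B+y)\langle g,w\rangle-\|w\|^2\big)\le(B-y)(B+y)^2\|g\|^2,$$

which simplifies to $\|g'\|\le\|g\|$. By (3.7) and (3.1),

$$(B-y)R\ge(AB-yT)\big(\|g\|^2-\|g'\|^2\big)\ge0 .$$

Since $y<B$, the lemma follows. □

Long steps may increase the objective, so we first show that the iterates stay bounded and that the proximal points at the ends of long blocks enter any prescribed sublevel set.

**Theorem 3.2** (Sublinear convergence rate)**.** *Let $f$ be proper, closed and convex, and let $\{x_k\}$ be generated by* (1.2) *and* (3.2). *For every block $I$, every $k\in I$ and every $z\in S$,*

$$\|x_k-z\|\le\|x_I-z\|,\qquad\|p_I-z\|\le\|x_I-z\|, \tag{3.8}$$

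$$\|g_I\|\le\frac{d(x_I)}{\Lambda_I},\qquad f(p_I)-f^*\le\frac{d(x_I)^2}{4\Lambda_I}. \tag{3.9}$$

*In particular, $d(x_k)\le d_0$ for all $k$.*

*Proof.* For $z\in S$, Lemma 3.1 gives

$$\|p_I-z\|^2+\Lambda_I^2\|g_I\|^2+2\Lambda_I\big(f(p_I)-f^*\big)\le\|x_I-z\|^2. \tag{3.10}$$

This contains the second inequality of (3.8). The first two terms of (3.10) sum to at least $2\Lambda_I\langle g_I,p_I-z\rangle\ge2\Lambda_I(f(p_I)-f^*)$. Taking $z=\Pi_S(x_I)$ thus proves (3.9).

Since $\langle g_{I^-},p_{I^-}-z\rangle\ge0$ and $y_I<\Lambda_{I^-}$, applying (3.10) to $I^-$ gives

$$\|x_{I^+}-z\|^2\le\|p_{I^-}-z\|^2+y_I^2\|g_{I^-}\|^2\le\|x_I-z\|^2 .$$

The first inequality of (3.8) follows by induction on the level. □

**Remark 3.3.** If $\sum_j\eta_j<\infty$, then (3.3) and (3.9) give $f(p_{k-1})-f^*=O(k^{-1/q})$ for $k=2^m$. Summable damping thus preserves the order proved in [18]. Some damping is necessary for linear convergence. If $\tau_j\equiv1$, $\lambda_k\equiv\lambda$ and $f$ is the indicator function of $\{0\}$, then $\|x_{2^m}\|=\|x_0\|/\rho$ for every $m$.

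We now state the main result. Set

$$\Theta_j(k):=\prod_{i\ge j}\tau_i^{\lfloor k/2^{i+1}\rfloor}.$$

**Theorem 3.4** (Linear convergence rate)**.** *Let the proper closed convex function $f$ satisfy one of* (RSI), (EB), (PL) *and* (QG) *on $[f\le f^*+\nu]$, and let $\mu$ be as in Lemma 2.2. Let $\{x_k\}$ be generated by* (1.2) *and* (3.2) *with $\lambda_k\ge\lambda$.*

(i) *If $y_j\ge\max\{1/(2\mu),\,d_0^2/(4\nu)\}$, then for all $k\ge0$,*

$$d(x_k)\le\Theta_j(k)\,d_0,\qquad f(p_k)-f^*\le\frac{\Theta_j(k)^2d_0^2}{4\lambda_k}.$$

(ii) *If $\tau_i<1$ for all $i$, then $x_k$ converges to a point $\bar x\in S$. Moreover, whenever $y_j\ge1/(2\mu)$, there is $k_0$ such that*

$$d(x_k)\le\tau_j^{\lfloor(k-k_0)/2^{j+1}\rfloor}d_0\quad\text{for all }k\ge k_0 .$$

*Proof.* Let $D_I:=\Lambda_I\|g_I\|/d(x_I)$, with $D_I:=0$ if $x_I\in S$. By (3.9), $D_I\le1$. Call a block $I$ of level $i+1$ *good* if $2\mu y_I\ge1$ and $f(p_{I^-})\le f^*+\nu$. For a good block, (RSI) gives

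$$d(x_{I^+})^2\le\|p_{I^-}-\Pi_S(p_{I^-})-y_Ig_{I^-}\|^2\le(1-2\mu y_I)\,d(p_{I^-})^2+y_I^2\|g_{I^-}\|^2 .$$

Consequently,

$$d(x_{I^+})\le y_I\|g_{I^-}\|=\frac{y_I}{\Lambda_{I^-}}D_{I^-}\,d(x_I)\le D_{I^-}\,d(x_I). \tag{3.11}$$

Since $\|g_I\|=D_{I^+}d(x_{I^+})/\Lambda_{I^+}$, it follows from (3.11) and (3.1) that

$$D_I\le\tau_iD_{I^-}D_{I^+}. \tag{3.12}$$

The binary expansion of $k$ splits $[0,k)$ into consecutive blocks of strictly decreasing levels. Each of them is the left half of a block containing $k$, which we call its parent. We apply (3.11) to the good parents and (3.8) to the others. This gives

$$d(x_k)\le d_0\prod\{D_J:\ J\text{ belongs to the splitting and has a good parent}\}. \tag{3.13}$$

(i) Every block $I$ of level greater than $j$ is good, because $y_I\ge y_j$ and, by (3.9), $f(p_{I^-})-f^*\le d_0^2/(4y_j)\le\nu$. By (3.12), a block $J$ of level $m\ge j$ then satisfies

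$$D_J\le\prod_{i=j}^{m-1}\tau_i^{2^{m-1-i}}=\Theta_j(2^m).$$

The sum of $2^{m-1-i}$ over the levels $m>i$ in the splitting equals $\lfloor k/2^{i+1}\rfloor$. So (3.13) gives the first bound. The second follows from (3.9) with $I=\{k\}$.

(ii) Choose an index $j'$ that satisfies the hypothesis of (i). The numbers $\epsilon_m:=\Theta_{j'}(2^m)d_0$ are summable. For $m\ge j'$, (3.11) shows that $d(x_{2^m})$ and $\|x_{2^m}-p_{2^m-1}\|$ are at most $\epsilon_m$. By (3.8), the points $x_k$ with $2^m\le k<2^{m+1}$, as well as $p_{2^{m+1}-1}$, lie within $2\epsilon_m$ of $x_{2^m}$. Hence $\{x_k\}$ is a Cauchy sequence, and its limit lies in $S$.

By (i), there is a power of two $k_0\ge2^{j+1}$ such that $f(p_k)\le f^*+\nu$ for all $k\ge k_0-1$. Then every block of level greater than $j$ that is not contained in $[0,k_0)$ is good. Fix $m\in\{j,j+1\}$ and $k\ge k_0$. In (3.13), apply (3.12) repeatedly down to level $m$, and use $D_J\le1$ for blocks inside $[0,k_0)$. We obtain

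$$d(x_k)\le d_0\prod\{D_J:\ J\subset[k_0,k)\text{ is a block of level }m\}. \tag{3.14}$$

For $m=j+1$, each factor is at most $\tau_j$ by (3.12). □

**Corollary 3.5.** *In Theorem 3.4, choose the damping*

$$\eta_j=\frac1{10\,(j+1)\log_2^2(j+2)}, \tag{3.15}$$

*and let $\kappa=\max\{3,\ 1/(\lambda\mu),\ d_0^2/(2\lambda\nu)\}$. There is an absolute constant $c>0$ such that, for all $k\ge0$,*

$$d(x_k)\le2d_0\exp\Big(-\frac{c\,k}{\kappa^{q}\log\kappa\,(\log\log\kappa)^2}\Big).$$

*For some $k_0$ and all $k\ge k_0$, the same bound holds with $k-k_0$ in the numerator and with $\kappa_0=\max\{3,1/(\lambda\mu)\}$ in place of $\kappa$.*

*Proof.* Grouping the terms dyadically gives $\sum_j\eta_j\le(1+\pi^2/6)/10<0.3$. For any damping with $\sum_j\eta_j\le0.3$, (3.3) gives

$$y_j\ge0.378\,e^{-0.075}\lambda\rho^j\ge\lambda\rho^j/3. \tag{3.16}$$

Take $j=\lceil\log_\rho(3\kappa/2)\rceil$. Then $y_j\ge\lambda\kappa/2$ and $2^{j+1}\le6\kappa^q$. Theorem 3.4(i) yields $d(x_k)\le e^{\eta_j}d_0\exp(-\eta_jk/(6\kappa^q))$, and $1/\eta_j=O(\log\kappa\,(\log\log\kappa)^2)$. The last assertion follows in the same way from part (ii). □

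**Remark 3.6.** For constant $\lambda_k$, the exponent in [19, Theorem 3.3] is at most of order $1/\kappa_0$. Corollary 3.5 improves it by the factor $\kappa_0^{1-q}\approx\kappa_0^{0.214}$, up to logarithms. Neither an upper bound on $\lambda_k$ nor finiteness of $f(x_0)$ is needed. Our estimate is R-linear rather than a contraction at each step. Function values are measured at $p_k$, because $x_k$ may leave $\operatorname{dom}f$.

Next we show that the product $\Theta_j(k)$ is attained, up to a factor $3$ in front and a factor $16$ in $\mu$. Introducing a new coordinate after each selected long step is an idea from the lower bounds for gradient descent [12, 20]. Here the pieces must be joined with no loss beyond the factors $\tau_i$.

**Theorem 3.7** (Sharpness)**.** *Let $\lambda_k\equiv\lambda$, fix a damping, and let $k=2^m$ with $m\ge j+3$. There are a dimension $n$, a convex $f:\mathbb R^n\to\mathbb R$ and a point $x_0\notin S$ such that $f$ satisfies* (QG) *with $\nu=+\infty$ and $\mu_q=1/(2\Lambda_{j+2})\ge1/(32y_j)$, and the iterates of* (1.2) *and* (3.2) *satisfy*

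$$d(x_k)\ge\tfrac13\,\Theta_j(k)\,d_0 .$$

*Proof.* (i) *The trajectory.* Cut each block of level $j+3$ in $[0,k)$ into its left half, its third quarter and its fourth quarter. Call the resulting blocks $K_1,\dots,K_L$, in order. The third quarters are called *oblique*.

Let $\xi_1,\dots,\xi_{L+1}$ be an orthonormal basis of $\mathbb R^{L+1}$, and put $X_1=x_0=\xi_1$. Suppose that a nonzero $X_l\in\operatorname{span}\{\xi_1,\dots,\xi_l\}$ is given, and put $e_l=X_l/\|X_l\|$. If $K_l$ has level $i+1$, abbreviate $(A,T,\tau)=(\Lambda_i,\Lambda_{i+1},\tau_i)$. Let $\alpha=5/8$ if $K_l$ is oblique, and $\alpha=\tau/(1+\tau)$ otherwise. Define

$$u=\|X_l\|\big(\alpha e_l+\sqrt{\alpha(1-\alpha)}\,\xi_{l+1}\big),\qquad v=X_l-u,$$

$$g'_l=\frac uT+\frac vA,\qquad g''_l=\frac{u-\tau v}T,\qquad X_{l+1}=-Y_l\,g''_l ,$$

where $Y_l=(\gamma_s-1)\lambda$ for $s=\max K_l$. Note that $u\perp v$ and $\|u\|^2=\alpha\|X_l\|^2$. By (3.1),

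$$X_l-Ag_l'=(1-A/T)u,\qquad X_l-(A+y_i)g'_l=Ag''_l. \tag{3.17}$$

Let $Q_l$ be the union of the segments $[X_l,\,X_l-Ag'_l]$ and $[Ag''_l,\,0]$. Put $h_l(p)=\max\{\langle g_l',p\rangle,\langle g_l'',p\rangle\}$. Since $g'_l-g''_l$ is a positive multiple of $v$, the maximum is attained by $g'_l$ on the first segment and by $g''_l$ on the second.

(ii) *Estimates for one piece.* Put $a_l=\|X_l\|/T$, $b_l=\|g_l''\|$ and $c_l=-\langle e_l,e_{l+1}\rangle$. Then

$$\tau a_l\le b_l\le a_l,\qquad c_l=\frac{\alpha-\tau(1-\alpha)}{\sqrt{\alpha+\tau^2(1-\alpha)}} .$$

So $0\le c_l\le0.3$ if $K_l$ is oblique, and $c_l=0$ otherwise.

The ratio $a_{l+1}/b_l$ equals $y_{j+2}/\Lambda_{j+1}$ after a left half and $y_{j+1}/\Lambda_{j+1}$ after a third quarter. It is at least $y_{j+3}/\Lambda_{j+2}$ after a fourth quarter. By (3.3), $a_{l+1}\ge0.81a_l$ if $K_l$ is not oblique, while for oblique $K_l$,

$$a_{l+1}\ge0.34\,a_l,\qquad0.3\,b_{l-1}\le a_{l+1}\le b_{l-1}/\rho. \tag{3.18}$$

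We also have

$$\langle g_l',e_{l+1}\rangle=\frac{a_l^2}{b_l}\Big(\tau(1-\alpha)\frac TA-\alpha\Big)\le a_l\max\Big\{0,\ \rho(1-\alpha)-\frac\alpha\tau\Big\}.$$

The right side is at most $0.29a_l$ for oblique $K_l$ and at most $0.75a_l$ otherwise. Furthermore,

$$\langle g'_l,e_{l+1}\rangle\ge\langle g_l'',e_{l+1}\rangle=-b_l,\qquad\langle g_l',e_l\rangle=a_l\Big(\alpha+(1-\alpha)\frac TA\Big),\qquad\langle g''_l,e_l\rangle=c_lb_l .$$

Hence both vectors $g\in\{g_l',g_l''\}$ satisfy

$$0\le\langle g,e_l\rangle\le\rho a_l,\qquad\text{and, if }l<L,\quad-b_l\le\langle g,e_{l+1}\rangle\le a_{l+1}. \tag{3.19}$$

Since $u=(\tau X_l+Tg_l'')/(1+\tau)$, the set $Q_l$ lies in the cone spanned by $e_l$ and $-e_{l+1}$, whose angle is at most $\pi/2$. Both $a_le_l$ and $-b_le_{l+1}$ belong to the segment $[g_l',g_l'']$. Therefore, for $p\in Q_l$,

$$0\le a_l\langle e_l,p\rangle\le h_l(p),\qquad0\le-b_l\langle e_{l+1},p\rangle\le h_l(p). \tag{3.20}$$

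Such a point $p$ makes an angle of at most $\pi/4$ with $e_l$ or with $-e_{l+1}$, and $\|p\|\le\|X_l\|$. It follows that

$$h_l(p)\ge b_l\|p\|/\sqrt2\ge\|p\|^2/(2\Lambda_{j+2}). \tag{3.21}$$

(iii) *Compatibility of the pieces.* We claim that $h_{l'}\le h_l$ on $Q_l$ for all $l,l'$. Piece $l$ lies in $E_l=\operatorname{span}\{e_l,\xi_{l+1}\}$, and $e_{l+1}+c_le_l$ is a multiple of $\xi_{l+1}$. So for $l<l'$, $w\in E_l$ and $w'\in E_{l'}$,

$$\langle w,w'\rangle=\langle w,e_{l+1}\rangle\,\langle w',e_{l'}\rangle\prod_{l<s<l'}(-c_s).$$

This vanishes unless the two pieces are adjacent or are separated by a single oblique piece. Since $h_l\ge0$ on $Q_l$, four cases remain. In each of them $g$ is one of the two vectors $g',g''$ of the stated piece, and we use (3.18)–(3.20).

- If $g$ is from piece $l$ and $p\in Q_{l+1}$, then $\langle g,p\rangle\le a_{l+1}\langle e_{l+1},p\rangle\le h_{l+1}(p)$.
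- If $g$ is from piece $l+1$ and $p\in Q_l$, then $\langle g,p\rangle=\langle g,e_{l+1}\rangle\langle e_{l+1},p\rangle\le0$.
- If $K_l$ is oblique, $g$ is from piece $l-1$ and $p\in Q_{l+1}$, then $\langle g,p\rangle\le c_lb_{l-1}\langle e_{l+1},p\rangle\le h_{l+1}(p)$.
- If $K_l$ is oblique, $g$ is from piece $l+1$ and $p\in Q_{l-1}$, then $\langle g,p\rangle\le c_l\rho a_{l+1}\langle-e_l,p\rangle\le h_{l-1}(p)$.

(iv) *The function.* Let

$$f=\max\Big\{\frac{\|\cdot\|^2}{2\Lambda_{j+2}},\,h_1,\dots,h_L\Big\}.$$

It is convex, $S=\{0\}$, and (QG) holds globally. By (3.3), $\Lambda_{j+2}\le16y_j$.

By (iii) and (3.21), $f=h_l$ on $Q_l$. So $g'_l$ and $g''_l$ are subgradients of $f$ along the first and second segments of $Q_l$, respectively. Recall that $\Lambda_i$ is the sum of all proximal parameters and all interior numbers $y_I$ of a block of level $i$. Hence, starting from $X_l$, the left half of $K_l$ follows the first segment to its end. By (3.17), the right half starts at $Ag_l''$ and ends at $p_{K_l}=0$, with $g_{K_l}=g''_l$. The next iterate is $X_{l+1}$.

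Thus $D_{K_l}=b_l/a_l\ge\tau_i$. If a block $I$ is a union of several $K_l$, then $p_{I^-}=0$, so (3.12) is an equality. Consequently $D_{[0,k)}\ge\Theta_j(k)$, and

$$d(x_k)=\frac{y_m}{\Lambda_m}D_{[0,k)}\,d_0\ge\tfrac13\Theta_j(k)\,d_0. \qquad\square$$

For $\lambda_k\equiv\lambda$ and a given damping, let $R_k(\kappa)$ be the supremum of $d(x_k)/d_0$ over all dimensions, all proper closed convex $f$ satisfying (QG) globally with $\mu_q=1/(\lambda\kappa)$, and all $x_0\notin S$. The worst-case exponent is

$$\mathcal E(\kappa):=\liminf_{k\to\infty}\big(-k^{-1}\log R_k(\kappa)\big).$$

**Corollary 3.8.** *Let $\varphi_l>0$ and $\kappa_l=\rho^l$ for $l\ge1$. There exist a damping and a constant $c>0$ with*

$$\mathcal E(\kappa_l)\ge c\,\varphi_l\,\kappa_l^{-q}\quad\text{for all large }l$$

*if and only if $\sum_l\varphi_l<\infty$. In particular, no damping allows the factor $(\log\log\kappa)^2$ in Corollary 3.5 to be replaced by $\log\log\kappa$.*

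*Proof.* Note that $\kappa_l^q=2^l$. If the series converges, put $\eta_0=\eta_1=0$ and $\eta_{l+1}=4c\varphi_l$, with $c$ so small that $\sum_j\eta_j\le0.1$. By (3.16), $y_{l+1}\ge\lambda\kappa_l/2$. Theorem 3.4(i) then gives $\mathcal E(\kappa_l)\ge\eta_{l+1}2^{-l-2}$, as required.

Conversely, fix a damping. For large $l$, let $j=j(l)$ be the largest index with $2\Lambda_{j+2}\le\lambda\kappa_l$. By (3.3), $j(l)$ is strictly increasing and $2^l\le16(\Lambda_j/\lambda)^q$. Theorem 3.7 gives $\mathcal E(\kappa_l)\le\sum_{i\ge j}\eta_i2^{-i-1}$.

Put $\beta_i=2^{-i}(\Lambda_i/\lambda)^q$. Since $\Lambda_{j+1}\ge2\Lambda_j$, we have $\sum_{j\le i}\Lambda_j^q\le3\Lambda_i^q$. Summing over large $l$, we get

$$\sum_l2^l\mathcal E(\kappa_l)\le16\sum_i\eta_i2^{-i-1}\sum_{j\le i}(\Lambda_j/\lambda)^q\le24\sum_i\eta_i\beta_i .$$

Finally, (3.3) and $1-\tau_i\ge0.9\eta_i$ give $\beta_{i+1}\le\beta_i(1-q(1-\tau_i)/7)\le\beta_i(1-\eta_i/10)$. So $\sum_i\eta_i\beta_i\le10\beta_0$, and $\sum_l\varphi_l$ converges. □

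The functions in Theorem 3.7 depend on the horizon $k$. For a fixed function with mild second-order regularity, the logarithmic overhead is only transient.

**Theorem 3.9** (Asymptotic rate without logarithms)**.** *Under the assumptions of Theorem 3.4, let $\lambda_k\equiv\lambda$ and use the damping* (3.15). *Suppose that $\operatorname{prox}_{\lambda,f}$ is directionally differentiable at the limit $\bar x$. Then, with $\kappa_0=\max\{3,1/(\lambda\mu)\}$,*

$$\limsup_{k\to\infty}d(x_k)^{1/k}\le\exp\Big(-\frac1{1200\,\kappa_0^{\,q}}\Big).$$

*Proof.* Fix $j=\lceil\log_\rho(3\kappa_0/2)\rceil\ge1$, so that $y_j\ge1/(2\mu)$ and $2^{j+1}\le6\kappa_0^q$.

(i) *A gain on each block of level $j$.* Let $J$ be such a block, and put $r=\|x_J-\bar x\|$ and $z=\Pi_S(x_J)$. Let $J_0\subset\dots\subset J_j=J$ be the blocks of levels $0,\dots,j$ that start where $J$ starts. Put $U_i=\Lambda_i^2\|g_{J_i}\|^2$ and $\phi_i=f(p_{J_i})-f^*$.

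By (3.8) and nonexpansiveness of $\Pi_S$, the point $z$ and all $x_k$ with $k\in J$ lie within $r$ of $\bar x$. Lemma 2.3 gives $\delta_{J_i}(z)\ge\phi_i-o(r^2)$. Iterating (3.4), we obtain

$$U_j+2\sum_{i<j}y_i\phi_i\le d(x_J)^2+o(r^2). \tag{3.22}$$

On the other hand, (3.5) and (3.1) give

$$U_{i+1}\le\tau_i^2U_i+\frac{2\Lambda_{i+1}^2}{\Lambda_i}\phi_i\le\tau_i^2U_i+30\,y_i\phi_i ,$$

because $(2+t)^2/t\le15$ for $t=y_i/\Lambda_i\in[0.378,1/\rho]$. Since $U_0\le d(x_J)^2$, we get $U_j\le\tau_0^2d(x_J)^2+30\sum_{i<j}y_i\phi_i$. Adding $15$ times (3.22) and using $\tau_0^2=e^{-0.2}$ yields

$$\Lambda_j^2\|g_J\|^2\le0.989\,d(x_J)^2+o\big(\|x_J-\bar x\|^2\big). \tag{3.23}$$

(ii) *The error term is negligible for most blocks.* Call an integer $l\ge0$ *regular* if $2^{\operatorname{val}(l+s)}\le8s^2$ for all $s\ge1$. If $l<N$ violates this for some $s$, then $s\le N$, and $l+s<2N$ is a multiple of the least power of two exceeding $8s^2$. So at most $\sum_s2N/(8s^2)<0.42N$ integers $l<N$ are not regular.

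Write $z_l=x_{l2^j}$ and $\chi_l=y_{j+\operatorname{val}(l)}/\Lambda_j$. For large $l$, (3.8), (3.9) and (3.11) give

$$d(z_{l+1})\le\chi_{l+1}d(z_l),\qquad\|z_{l+1}-z_l\|\le(2+\chi_{l+1})\,d(z_l).$$

Therefore

$$\|z_l-\bar x\|\le3\,d(z_l)\sum_{s\ge0}\ \prod_{i=l+1}^{l+s}\chi_i. \tag{3.24}$$

Since $\tau_j<1$, the number $\sigma=\max\{\rho y_j/\Lambda_j,\ \Lambda_{j+1}/(\rho\Lambda_j)\}$ is less than one. By (3.3), $\chi_i\le\sigma\rho^{\operatorname{val}(i)-1}$.

Let $V$ be the maximum of $\operatorname{val}(i)$ over $l<i\le l+s$. This range contains at most $s2^{-t}+1$ multiples of $2^t$, so its valuations sum to at most $s+V$. For regular $l$ and $s\ge1$, the product in (3.24) is thus at most $\sigma^s\rho^V\le\sigma^s(8s^2)^2$. Hence $\|z_l-\bar x\|\le C\,d(z_l)$ for all large regular $l$, with $C$ independent of $l$.

(iii) *Conclusion.* By (3.23), $D_J\le0.995$ whenever $J$ starts at $l2^j$ with $l$ large and regular. For large $k$, at least $k/2^{j+1}$ such blocks lie in $[k_0,k)$. So (3.14) with $m=j$ gives

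$$\limsup_{k\to\infty}d(x_k)^{1/k}\le0.995^{1/2^{j+1}}\le\exp\Big(-\frac{0.005}{6\kappa_0^q}\Big). \qquad\square$$

**Remark 3.10.** The differentiability assumption holds for every semialgebraic convex $f$. Its proximal mapping is semialgebraic and nonexpansive, so each difference quotient is a bounded semialgebraic function of one variable. Such a function has one-sided limits by the monotonicity theorem [5, Chapter 3]. Neither uniqueness of the solution nor strict complementarity is required.

## 4. Conclusion

Under the regularity conditions of [19], one predetermined relaxation sequence lowers the dependence of the GPPA on the condition number from $\kappa$ to $\kappa^q\log\kappa\,(\log\log\kappa)^2$, with $q\approx0.786$, and needs no problem constants. For a constant proximal parameter, the analysis is sharp within the damped family, and the logarithms vanish asymptotically for semialgebraic objectives. We have not proved that a logarithmic overhead is unavoidable for arbitrary predetermined sequences, and we leave this question open.

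## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. *arXiv:2309.07879*, 2023.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. *arXiv:2309.16530*, 2023.

[3] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[4] D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. *arXiv:2612.26582*, 2026.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] E. G. Gol'shtein and N. V. Tret'yakov. Modified Lagrangians in convex programming and their generalizations. In *Point-to-Set Maps and Mathematical Programming*, pages 86–97. Springer, 1979.

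[7] B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. *arXiv:2410.16249*, 2024.

[8] G. Gu and J. Yang. On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems. *arXiv:1905.04537*, 2019.

[9] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. *arXiv:2611.30100*, 2026.

[10] F. Y. Liao, L. Ding, and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. *Proceedings of Machine Learning Research*, 242:993–1005, 2024.

[11] K. Liu and Y. Ye. Silver rate is (almost) optimal for gradient descent: The strongly convex case. *arXiv:2609.26873*, 2026.

[12] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. *arXiv:2608.10418*, 2026.

[13] B. Martinet. Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4(R3):154–158, 1970.

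[14] J. J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[15] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

[16] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM Journal on Optimization*, 30(1):262–289, 2020.

[17] M. Tao and X. Yuan. On the optimal linear convergence rate of a generalized proximal point algorithm. *Journal of Scientific Computing*, 74:826–850, 2018.

[18] B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum. *arXiv:2410.08890*, 2024.

[19] N. Xian and K. Guo. On the linear convergence rate of the generalized proximal point algorithm. *Fixed Point Methods and Optimization*, 2(2):158–166, 2025.

[20] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. *arXiv:2609.09152*, 2026.

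[21] H. Zhang. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. *Mathematical Programming*, 180:371–416, 2020.

[22] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. *arXiv:2410.12395*, 2024.

[23] Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen. Anytime acceleration of gradient descent. *arXiv:2411.17668*, 2024.
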